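\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{problem}{\bf Problem}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Reg}{Reg}

\begin{document}
\title{Minimax Rates for Learning LQG Mean Field Social Control with Indefinite Weights and Unknown Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a discrete-time linear-quadratic-Gaussian mean field (MF) social optimum can be learned when the dynamics are unknown and the weights may be indefinite. We assume that the noise is nondegenerate, that uniformly stabilizing gains are known, and that the problem is well posed, with bounded coefficients, bounded Riccati solutions and uniformly positive effective control weights. With positive definite weights, such bounds give an excess cost of order $1/T$ and a regret of order $\sqrt T$ after $T$ steps. We show that for the worst indefinite weights the exponents depend on the dimension $n$ of one agent. If an experiment of bounded power records $r\ge2$ agents and the MF state, the minimax excess social cost of the learned gains is of order $(rT)^{-1/(4n)}$. In undiscounted online control with all $N$ agents observed, the minimax regret per agent, measured with the Riccati terminal cost, is of order $1+T(NT)^{-1/(2n+1)}$, up to a squared logarithm. More generally, $n$ is replaced by an order $p\le n$ that measures the resonance of the optimal closed loop. The upper bounds are attained by least squares and regularized algebraic Riccati equations. The lower bounds hold for model-free and model-based methods alike, even on systems that satisfy the usual strict feasibility condition.
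\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{ean} field (MF) models describe large populations whose members interact through an aggregate \cite{huang2006,lasry2007}. In MF social control, the agents cooperate to minimize the sum of their costs \cite{huang2012}. For linear-quadratic-Gaussian (LQG) models, the optimum is determined by two algebraic Riccati equations (AREs), one for the differences between agents and one for their average. The weights in the cost need not be positive. Positivity can be replaced by the feasibility of a linear matrix inequality (LMI), as in the classical theory of indefinite control \cite{willems1971,lancaster1995}.

Reinforcement learning has been used to solve these equations without a model. Xu, Wang and Shen \cite{xu2024} treated the continuous-time problem. Zhang, Wang and Chen \cite{zhang2025}, whose work is our starting point, allowed coupled dynamics and indefinite weights. They removed the coupling by subtracting the states of two agents, and studied policy iteration under strict feasibility of the LMI. Guo, Wang and Wang \cite{guo2026} considered finite populations with indefinite weights and multiplicative noise. The convergence theorems in \cite{zhang2025,guo2026} use exact expectations of the data, so they do not say how much data is needed.

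For positive definite weights, that question is well understood. The excess cost of certainty equivalence is quadratic in the estimation error \cite{mania2019}, and hence of order $1/T$ after $T$ samples. The optimal regret is of order $\sqrt T$, up to logarithms \cite{abbasi2011,cohen2019,simchowitz2020}, and a Bayesian bound of this order holds for MF teams \cite{gagrani2020}. Poor controllability can make the constants exponentially large in the dimension \cite{tsiamis2022}. Partial observation causes further difficulties \cite{lee2026} and can produce other regret exponents \cite{liu2026}. A regret upper bound with exponent $3/4$ is known for a scalar problem with multiplicative noise and no control weight \cite{huang2024}. To our knowledge, minimax rates have not been determined for fully observed systems with additive noise and indefinite weights.

Indefinite weights create a difficulty that is specific to learning. Whether the LMI is feasible depends on the unknown dynamics, so the true system may be arbitrarily close to systems whose optimal cost is $-\infty$. Near this boundary the Riccati solution can stay bounded while the optimal closed loop becomes resonant. We show that this changes the exponents of learning, and we compute them. The argument rests on one observation: a controller can be nearly optimal only if it reproduces the resonance. A learner must therefore decide whether to let the state become large, which gives the lower bounds. The large state also supplies the data needed for the next improvement, which gives the online upper bound.

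The main contributions are the following. They hold under Assumption~\ref{A1}, which requires known stabilizing gains and bounds on the model and its Riccati solutions. The assumption includes a resonance order $p$, and $p=n$ is always admissible.
\begin{itemize}
\item From a bounded-power experiment on $r$ agents and the MF state, regularized AREs give gains with excess social cost $O((rT)^{-1/(4p)})$ (Theorem~\ref{thm:off}). The case $r=2$ uses the same signals as \cite{zhang2025}, from a single run.
\item In the undiscounted problem with all agents observed, an algorithm that solves $O(\log T)$ AREs has regret per agent $O(1+T(NT)^{-1/(2p+1)})$, up to a squared logarithm (Theorem~\ref{thm:on}).
\item Neither exponent can be improved near any boundary system whose largest closed-loop Jordan block on the unit circle has size $p$, provided the Riccati solution annihilates no eigenvector on that circle (Theorem~\ref{thm:low}). Such systems exist for every $p\le n$. Already for two-dimensional agents, accuracy $\epsilon$ can require an experiment with $rT$ of order $\epsilon^{-8}$.
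\end{itemize}

Section II formulates the two learning problems. Section III develops a design from an inexact model. Section IV gives the data-driven designs and the lower bounds. Section V constructs examples, and Section VI concludes. Longer proofs are in the appendices.

We use the following notation. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ denote the Euclidean, operator and Frobenius norms, and $\rho(\cdot)$ is the spectral radius. For symmetric $X$, write $X[z]=z^\top Xz$. Inequalities between symmetric matrices refer to the semidefinite order. For a square matrix $F$, put
\[
\Sigma_\ell(F)=\sum_{t=0}^{\ell-1}F^t(F^t)^\top .
\]
Positive constants $c,C$ may change from line to line. They depend only on the dimensions $n,m$ and the bound $L$ of Assumption~\ref{A1}, except in the lower bounds, where they may depend on a fixed reference model. They never depend on $N$, $r$ or $T$.

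\section{Problem Description}
There are $N\ge2$ agents, with states $x_{it}\in\mathbb R^n$ and inputs $u_{it}\in\mathbb R^m$ that obey
\begin{equation}\label{dyn}
x_{i,t+1}=Ax_{it}+Gx_t^{(N)}+Bu_{it}+w_{it},\qquad x_t^{(N)}=\frac1N\sum_{i=1}^Nx_{it}.
\end{equation}
The vectors $x_{i0}$ and $w_{it}$ are independent and standard Gaussian. The model $(A,G,B)$ is unknown. The social cost at time $t$ is
\[
c_t=\sum_{i=1}^N\big(Q[x_{it}-\Gamma x_t^{(N)}]+R[u_{it}]\big),
\]
where $Q,R,\Gamma$ are known and $Q,R$ are symmetric, with no sign condition. For a discount factor $\gamma\in(0,1)$, let $J_{soc}=(1-\gamma)\E\sum_t\gamma^tc_t$. For $\gamma=1$, let $J_{soc}$ be the long-run average of $\E c_t$.

We use the standard separation of the average from the differences \cite{gagrani2020,zhang2025}. Take an orthogonal $N\times N$ matrix whose last row is $N^{-1/2}(1,\dots,1)$, and apply it across agents to the states, inputs and noises. The system becomes $N-1$ copies of the \emph{difference subsystem} $(A,B)$, with weights $(Q,R)$, and one copy of the \emph{mean subsystem} $(A+G,B)$, with weights $((I-\Gamma)^\top Q(I-\Gamma),R)$. The initial states and noises remain independent and standard Gaussian, and $c_t$ is the sum of the costs of the copies. We index copies by $j$, with $j=N$ for the mean subsystem.

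The ARE of the difference subsystem is
\begin{equation}\label{are}
P=Q+\gamma A^\top PA-K^\top\Upsilon K,\qquad
\Upsilon=R+\gamma B^\top PB,\qquad K=\gamma\Upsilon^{-1}B^\top PA .
\end{equation}
We call $\Upsilon$ the effective control weight, and set $F=\sqrt\gamma(A-BK)$. For the mean subsystem, the counterparts of $P,\Upsilon,K$ are written $\Pi,\bar\Upsilon,\bar K$.

\begin{assumption}\label{A1}
Fix $L\ge1$ and $p\in\{1,\dots,n\}$. The difference subsystem satisfies the conditions below, and so does the mean subsystem, with a known gain $\bar K_0$.
\begin{enumerate}
\item[a)] A gain $K_0$ is known such that $\sum_{t\ge0}\|(A-BK_0)^t\|\le L$. The norms of $[A\ B]$, $K_0$, $Q$ and $R$ are at most $L$.
\item[b)] Equation (\ref{are}) has a symmetric solution with $\|P\|\le L$, $\Upsilon\ge I/L$ and $\rho(F)\le1$.
\item[c)] $\tr\Sigma_\ell(F)\le L\ell^{2p-1}$ for all $\ell\ge1$.
\end{enumerate}
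The set of such models is denoted by $\mathcal M_p(L)$.
\end{assumption}

\begin{remark}\label{rem:n}
For $p=n$, condition c) follows from a) and b) after enlarging $L$. Indeed, $\|K\|\le L^4$, so $\|F\|\le C$. In Schur form, $F$ is a diagonal contraction plus a strictly triangular matrix $U$ with $\|U\|\le C$. Hence $\|F^t\|\le\sum_{s<n}\binom ts\|U\|^s\le C(1+t)^{n-1}$.
\end{remark}

Write $z=(x,u)$, $v=u+Kx$, $\theta=\sqrt\gamma[A\ B]$, $W=\diag(Q,R)$, and
\[
\cH_\theta(X)=W+\theta^\top X\theta-\diag(X,0).
\]
Then (\ref{are}) says that
\begin{equation}\label{square}
\cH_\theta(P)[z]=\Upsilon[v].
\end{equation}
A \emph{trajectory} of $\theta$ is a square-summable sequence $z_t=(x_t,u_t)$ with $x_{t+1}=\theta z_t$. Summing (\ref{square}) along a trajectory gives $\sum_tW[z_t]=P[x_0]+\sum_t\Upsilon[v_t]$. By Lemma~\ref{lem:cut} below, the last sum can be made arbitrarily small. Thus $P[x_0]$ is the infimal cost, and the solution in b) is unique.

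\begin{definition}\label{D1}
A subsystem is \emph{strictly feasible} if $\cH_\theta(X)>0$ for some symmetric $X$. It is \emph{critical of order $p$} if $\rho(F)=1$, the largest Jordan block of $F$ on the unit circle has size $p$, and $P\phi\ne0$ for every eigenvector $\phi$ of $F$ whose eigenvalue has modulus one.
\end{definition}

Strict feasibility of both subsystems is Assumption 4 of \cite{zhang2025}. The next fact is classical \cite{lancaster1995}. It is the positive definite theory applied to the weight $\cH_{\theta'}(X)+E$.

\begin{lemma}\label{lem:are}
Let $\theta'=[A'\ B']$ be stabilizable, and suppose that $\cH_{\theta'}(X)+E>0$ for symmetric $X,E$. There is a unique symmetric $P'$, called the stabilizing solution for $(\theta',W+E)$, such that
\[
\cH_{\theta'}(P')+E=[K'\ I]^\top\Upsilon'[K'\ I],\qquad \Upsilon'>0,\qquad\rho(A'-B'K')<1 .
\]
Moreover, $P'>X$, and $P'[x_0]$ is the minimum of $\sum_t(W+E)[z_t]$ over trajectories of $\theta'$ from $x_0$.
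\end{lemma}

For a gain $\hat K$ with $\hat F=\sqrt\gamma(A-B\hat K)$, define
\[
e(\hat K)=\sum_{t\ge0}\|\Upsilon^{1/2}(K-\hat K)\hat F^t\|_{\rm F}^2
\]
if $\rho(\hat F)<1$, and $e(\hat K)=\infty$ otherwise. Define $\bar e$ in the same way for the mean subsystem. By (\ref{square}), the law
\begin{equation}\label{law}
u_{it}=-\hat K(x_{it}-x_t^{(N)})-\hat{\bar K}x_t^{(N)}
\end{equation}
has excess social cost per agent
\begin{equation}\label{loss}
\cL=\frac{N-1}{N}e(\hat K)+\frac1N\bar e(\hat{\bar K}).
\end{equation}
That is, $\cL=(J_{soc}-J^*)/N$ whenever $\cL$ is finite, where $J^*=(N-1)\tr P+\tr\Pi$ is the infimal social cost under stabilizing control.

\begin{problem}[Learning from an experiment]\label{P1}
Fix $2\le r\le N$. The learner records $x_{1t},\dots,x_{rt}$ and $x_t^{(N)}$ for $0\le t\le T$, while the agents apply
\[
u_{it}=-K_0(x_{it}-x_t^{(N)})-\bar K_0x_t^{(N)}+\xi_{it}.
\]
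The probing signals $\xi_{it}$ may depend on the record so far and on private randomness. They must satisfy $\E\sum_{t<T}|\xi_{it}|^2\le mT$ for each agent and each model. At time $T$, find gains for (\ref{law}) that make $\cL$ small.
\end{problem}

\begin{problem}[Online learning]\label{P2}
Let $\gamma=1$. The learner observes all agents and chooses their inputs causally, possibly at random. Minimize the regret per agent
\begin{equation}\label{reg}
\Reg=\frac1N\E\sum_{t<T}\Big(\sum_{j<N}\Upsilon[u_{jt}+Kx_{jt}]+\bar\Upsilon[u_{Nt}+\bar Kx_{Nt}]\Big),
\end{equation}
where the states and inputs are those of the copies.
\end{problem}

\begin{remark}
Let $\Phi_t=\sum_iP[x_{it}-x_t^{(N)}]+N\Pi[x_t^{(N)}]$. For inputs with finite second moments, (\ref{square}) gives
\[
N\Reg=\E\Big(\sum_{t<T}c_t+\Phi_T-\Phi_0\Big)-TJ^* .
\]
This is the usual regret with the Riccati terminal cost. Some terminal condition is necessary, since an indefinite cost over a finite horizon can otherwise be unbounded below.
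\end{remark}

\section{Model-based MF Social Control Design}
This section concerns one subsystem that satisfies Assumption~\ref{A1}. Write $\Sigma_\ell=\Sigma_\ell(F)$, and define
\[
\Omega_\ell=\mathcal T\diag(\Sigma_\ell,I/\ell)\,\mathcal T^\top,\qquad
\mathcal T=\begin{bmatrix}I&0\\-K&I\end{bmatrix},
\]
so that $z=\mathcal T(x,v)$. For $E>0$, let $Y(E)$ be the increase in the optimal cost caused by adding $E$ to the weight:
\begin{equation}\label{Y}
Y(E)[x_0]=\min\sum_{t\ge0}\big(\Upsilon[v_t]+E[z_t]\big).
\end{equation}
The minimum is over trajectories of $\theta$ from $x_0$. It is a quadratic form by Lemma~\ref{lem:are} with $X=P$. Clearly $Y$ is monotone, and $Y(sE)\le sY(E)$ for $s\ge1$.

The first lemma says that the optimal response can be cut off after about $\ell$ steps at a cost of order $1/\ell$. Part a) is an inequality of Tur\'an's type \cite{turan1984}.

\begin{lemma}\label{lem:cut}
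For all $\ell\ge1$ and $E>0$:
\begin{enumerate}
\item[a)] $\Sigma_{2\ell}\le C\Sigma_\ell$;
\item[b)] $\tr Y(E)\le C\big(1/\ell+\tr(E\Omega_\ell)\big)$;
\item[c)] $\tr Y(\delta I)\le C\delta^{1/(2p)}$ for $0<\delta\le3$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

The exponent in c) is consistent with the classical correspondence between closed-loop Jordan blocks of size $p$ on the unit circle and blocks of size $2p$ of the associated pencil \cite{lancaster1995}. We need the bound to be uniform over the class, and we also need its directional form b).

The second lemma is a converse. A gain with excess cost $1/\ell$ cannot cut the response off much earlier.

\begin{lemma}\label{lem:res}
a) Let $F_1,F_2$ be square matrices and $s=\sum_{t<\ell}\|(F_2-F_1)F_2^t\|$. Then $\Sigma_\ell(F_2)\le(1+s)^2\Sigma_\ell(F_1)$. If $s\le1/2$, then also $\Sigma_\ell(F_2)\ge\Sigma_\ell(F_1)/4$.

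b) If $e(\hat K)\le1/\ell$, then $\Sigma_\ell(\hat F)\ge c\Sigma_\ell$.
\end{lemma}
\begin{proof}
a) Multiply the identity $F_2^t=F_1^t+\sum_{i<t}F_1^{t-1-i}(F_2-F_1)F_2^i$ on the left by $a^\top$. Young's convolution inequality on $0\le t<\ell$ gives
\[
\Big|\sqrt{\Sigma_\ell(F_2)[a]}-\sqrt{\Sigma_\ell(F_1)[a]}\Big|\le s\sqrt{\Sigma_\ell(F_1)[a]}.
\]

b) Let $\ell'=\max\{1,\lfloor\ell/(4L^3)\rfloor\}$. We have $\hat F-F=\sqrt\gamma B(K-\hat K)$. If $\ell'>1$, the Cauchy--Schwarz inequality gives
\[
\sum_{t<\ell'}\|(\hat F-F)\hat F^t\|\le L\sqrt{\ell'L/\ell}\le1/2 .
\]
So $\Sigma_{\ell'}(\hat F)\ge\Sigma_{\ell'}/4$, which also holds trivially for $\ell'=1$. Since $\ell'\le\ell\le8L^3\ell'$, Lemma~\ref{lem:cut}a) completes the proof.
\end{proof}

An estimate $\hat\theta$ may define an ill-posed problem, however accurate it is. We therefore add to the weight a matrix $E$ that dominates the effect of the estimation error. Denote by $\mathsf K(\hat\theta,E)$ the gain of the stabilizing solution for $(\hat\theta,W+E)$, when it exists.

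\begin{theorem}\label{thm:rob}
Under Assumption~\ref{A1}, there is a constant $C_0$ with the following property. Suppose that $0<E\le2I$, $0<\nu\le1/2$, and
\begin{equation}\label{dom}
C_0|z|\,|(\hat\theta-\theta)z|\le\nu E[z]\quad\text{for all }z.
\end{equation}
Then $(\hat\theta,W+E)$ has a stabilizing solution $\hat P$. With $Z=\hat P-P$ and $\hat K=\mathsf K(\hat\theta,E)$:
\begin{enumerate}
\item[a)] $\Upsilon[v]+(1-\nu)E[z]+Z[\theta z]\le Z[x]$ whenever $z=(x,-\hat Kx)$;
\item[b)] $Y((1-\nu)E)\le Z\le Y((1+\nu)E)$;
\item[c)] $e(\hat K)\le\tr Z$, $\|Z\|\le C$ and $\|\hat K\|\le C$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

The proof shows that $K_0$ stabilizes $\hat\theta$ and that $\cH_{\hat\theta}(P)+E>0$. Hence $\hat K$ can be computed by Hewer's policy iteration \cite{hewer1971}, started from $K_0$.

\section{Data-driven MF Social Control Design}
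Given transitions $(z_{jt},x_{j,t+1})$ from copies of one subsystem, form
\begin{equation}\label{ls}
\cV=\sum z_{jt}z_{jt}^\top,\qquad \hat\theta=\sqrt\gamma\Big(\sum x_{j,t+1}z_{jt}^\top\Big)\cV^{-1}.
\end{equation}

\subsection{Learning from an experiment}
Use independent standard Gaussian probing signals. Choose $r-1$ rows of the orthogonal transformation to be supported on the recorded agents. The record then contains $S=(r-1)T$ transitions of the difference subsystem and $S=T$ transitions of the mean subsystem. For each subsystem, output
\begin{equation}\label{offgain}
\mathsf K(\hat\theta,\delta I),\qquad\delta=\kappa_0\sqrt{\log(2/\alpha)/S},
\end{equation}
where $\alpha\in(0,1)$ is the permitted failure probability. This design does not use $p$.

\begin{theorem}\label{thm:off}
Let $0<\gamma\le1$. There are constants $\kappa_0,C$, depending only on $(n,m,L)$, such that the following holds. For every model in $\mathcal M_p(L)$ and $T\ge C\log(2/\alpha)$, with probability at least $1-\alpha$ the gains (\ref{offgain}) exist and satisfy
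\[
\cL\le C\Big(\frac{\log(2/\alpha)}{rT}\Big)^{1/(4p)} .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\subsection{Online algorithm design}
The online design runs Algorithm~\ref{alg} twice in parallel: on the $M=N-1$ copies of the difference subsystem, and on the $M=1$ copy of the mean subsystem. In the original coordinates, each agent applies a law of the form (\ref{law}) plus a probing signal.

The penalty $\mu\cV^{-1}$ is large in directions that have been poorly excited. A term of this form appears with the opposite sign in the optimistic method of \cite{cohen2019}. Here it is used for robustness, in the spirit of \cite{dean2020}.

\begin{algorithm}[ht]
\caption{Online control of $M$ copies of one subsystem}\label{alg}
\textbf{Input:} $K_0$, $p$, $T$, and constants $\kappa_1,\kappa_2\ge1$. Set
\[
S=MT,\quad \Lambda=\lceil\log_2(4S)\rceil,\quad
\delta=(\Lambda^3/S)^{\frac{2p}{2p+1}},\quad
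\mu=\kappa_1\Lambda^3/\delta,\quad J=\lceil\kappa_2\mu/M\rceil .
\]
\textbf{Stages:} For $k=0,1,\dots$, until time $T$, put $\ell_k=2^k$ and do the following.
\begin{enumerate}
\item For $2J\ell_k$ steps, apply $u_{jt}=-K_kx_{jt}+\ell_k^{-1/2}\xi_{jt}$, with independent standard Gaussian $\xi_{jt}$.
\item Compute (\ref{ls}) from all data so far. Set $E_{k+1}=\delta I+\mu\cV^{-1}$ and $K_{k+1}=\mathsf K(\hat\theta,E_{k+1})$.
\end{enumerate}
\textbf{Fallback:} If some $|x_{jt}|$ exceeds $S^4$, or if step 2 is undefined or gives $\|K_{k+1}\|>S$, apply $u_{jt}=-K_0x_{jt}$ from then on.
\end{algorithm}

\begin{theorem}\label{thm:on}
Let $\gamma=1$. There are constants $\kappa_1,\kappa_2,C$, depending only on $(n,m,L)$, such that for every model in $\mathcal M_p(L)$ and all $N\ge2$, $T\ge1$, this design satisfies
\[
\Reg\le C\log^2(2NT)\big(1+T(NT)^{-1/(2p+1)}\big).
\]
\end{theorem}
\begin{proof}
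See Appendix~\ref{app:B}.
\end{proof}

The exponent $1/(2p+1)$ is better than the exponent $1/(4p)$ of Theorem~\ref{thm:off}. The reason is Lemma~\ref{lem:res}: as the gain improves, the closed loop amplifies the process noise in the directions that matter. An experiment of bounded power cannot do this.

\subsection{Lower bounds}
\begin{theorem}\label{thm:low}
Fix a model $(A,G,B)\in\mathcal M_p(L)$ whose difference subsystem is critical of order $p$ and whose mean subsystem is strictly feasible. There are a matrix $D$ and a constant $L'$ such that, for every sufficiently small $\eta_0>0$, the models
\begin{equation}\label{family}
(A+\eta D,\ G-\eta D,\ B),\qquad0<\eta\le\eta_0,
\end{equation}
belong to $\mathcal M_p(L')$ and have both subsystems strictly feasible. Moreover, there is $c>0$, depending only on the fixed problem and $\eta_0$, such that for all $N\ge2$ and $T\ge1$:
\begin{enumerate}
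\item[a)] for every $2\le r\le N$ and every method for Problem~\ref{P1}, some model in (\ref{family}) has
\[
\Prob\big(\cL\ge c(rT)^{-1/(4p)}\big)\ge2/5;
\]
\item[b)] if $\gamma=1$, then for every method for Problem~\ref{P2}, some model in (\ref{family}) has
\[
\Reg\ge c\big(1+T(NT)^{-1/(2p+1)}\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

\begin{remark}
The method may know everything except the scalar $\eta$. The bounds are worst-case statements, and the difficult value of $\eta$ depends on the amount of data. They do not describe the limit $T\to\infty$ for one fixed strictly feasible model, and they do not conflict with convergence results based on exact expectations.
\end{remark}

\section{Examples}
Fix $1\le p\le n$, $m\ge1$ and $0<\gamma\le1$. Let $\mathcal J_p$ be the upper triangular Jordan block of size $p$ with eigenvalue $1$, and put $F=\diag(\mathcal J_p,0)\in\mathbb R^{n\times n}$. Let $B_\circ\in\mathbb R^{n\times m}$ have entry $1$ in position $(p,1)$ and zeros elsewhere. Define
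\begin{equation}\label{ex}
\begin{gathered}
A=\gamma^{-1/2}(I+B_\circ B_\circ^\top)F,\qquad B=\gamma^{-1/2}B_\circ,\qquad G=-A,\\
Q=I-F^\top(I+B_\circ B_\circ^\top)F,\qquad R=I,\qquad\Gamma=I .
\end{gathered}
\end{equation}
Substitution shows that $P=I$ solves (\ref{are}), with $\Upsilon=I+B_\circ^\top B_\circ$, $K=B_\circ^\top F$ and closed loop $F$. The first $p$ coordinates are controllable and the others have zero dynamics, so some $K_0$ makes $A-BK_0$ nilpotent. The difference subsystem is therefore critical of order $p$.

The mean subsystem has zero state matrix and zero state weight. It has $\Pi=0$ and admits $\bar K_0=0$. It is strictly feasible with $X=-I/2$. Theorems~\ref{thm:off}--\ref{thm:low} now give the minimax rates.

\begin{corollary}
For the weights and stabilizing gains of (\ref{ex}), and all sufficiently large $L$, the following hold over $\mathcal M_p(L)$, and also over its strictly feasible members.
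\begin{enumerate}
\item[a)] For $T\ge C$, the least excess cost that can be guaranteed with probability $3/4$ in Problem~\ref{P1} is of order $(rT)^{-1/(4p)}$.
\item[b)] For $\gamma=1$, the minimax regret in Problem~\ref{P2} is of order $1+T(NT)^{-1/(2p+1)}$, up to a factor $\log^2(2NT)$.
\end{enumerate}
By Remark~\ref{rem:n}, the case $p=n$ gives the worst-case rates under conditions a) and b) of Assumption~\ref{A1} alone.
\end{corollary}

The scalar case shows the mechanism. Take $\gamma=B=R=1$, $Q=-1$ and $A=2+\eta$ with $\eta\ge0$. Equation (\ref{are}) becomes $(P+1)^2=A^2P$, and the optimal pole is
\[
F=\frac{2}{A+\sqrt{A^2-4}}=1-\sqrt\eta+O(\eta).
\]
A gain that places the pole at $\hat F\in(-1,1)$ has excess cost $(1+P)(\hat F-F)^2/(1-\hat F^2)$. Confusing $A=2$ with $A=2+\eta$ therefore costs order $\sqrt\eta$, although $P$, $K$ and $\Upsilon^{-1}$ remain bounded.

\section{Conclusion}
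Under known stabilizing gains and bounds on the model and its Riccati solutions, we have determined the minimax exponents for learning MF social control with indefinite weights. They are governed by the resonance order of the optimal closed loop, which can be as large as the dimension of one agent. Strict feasibility without a quantitative margin does not restore the rates of the positive definite theory.

The designs use a central learner and feedback from the observed MF state, and the online design needs $T$, $L$ and an admissible $p$. It remains open to remove the logarithmic factor, to adapt to an unknown $p$, and to find the sharp dependence on a prescribed feasibility margin.

\appendices
\section{Proofs of Lemma~\ref{lem:cut} and Theorem~\ref{thm:rob}}\label{app:A}
\begin{proof}[Proof of Lemma~\ref{lem:cut}]
For an integer $h\ge1$, write $\pi_h(y)=\det(I-yF^h)=\sum_{i=0}^n\pi_{h,i}y^i$. Then $\pi_{h,0}=1$, and $|\pi_{h,i}|\le\binom ni$ because $\rho(F)\le1$. The Cayley--Hamilton theorem for $F^h$ gives
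\begin{equation}\label{CH}
\sum_{i=0}^n\pi_{h,i}F^{t-ih}=0,\qquad t\ge nh .
\end{equation}

a) Let $s\ge nh$. For $s\le t<s+h$, equation (\ref{CH}) expresses $a^\top F^t$ through terms with indices below $s$. The triangle inequality gives $\sqrt{\Sigma_{s+h}[a]}\le2^n\sqrt{\Sigma_s[a]}$. If $\ell\ge n$, apply this $2n$ times, starting from $s=\ell$, with $h=\lfloor\ell/n\rfloor\ge\ell/(2n)$. If $\ell<n$, use $\Sigma_{2\ell}\le CI\le C\Sigma_\ell$.

b) Consider the scalar polynomial
\[
f(\lambda)=\frac1\ell\sum_{h=1}^\ell\pi_h(\lambda^h).
\]
Let $\|\cdot\|_1$ and $\|\cdot\|_2$ denote norms of coefficient sequences. For each fixed $i\ge1$, the exponents $ih$, $1\le h\le\ell$, are distinct. Therefore
\begin{equation}\label{f}
\|f\|_1\le2^n,\qquad\|1-f\|_2\le\sum_{i=1}^n\binom ni\ell^{-1/2}\le2^n\ell^{-1/2}.
\end{equation}

Put $F_0=\sqrt\gamma(A-BK_0)$, $X^*=\sum_tF^t\lambda^t$ and $X^\circ=\sum_tF_0^t\lambda^t$. Define matrix power series
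\[
X=fX^*+(1-f)X^\circ,\qquad U=-fKX^*-(1-f)K_0X^\circ .
\]
Both $(X^*,-KX^*)$ and $(X^\circ,-K_0X^\circ)$ solve $X-\lambda\sqrt\gamma(AX+BU)=I$, so $(X,U)$ solves it too. Thus the coefficients obey the dynamics of $\theta$, with $X_0=I$.

The series $V=U+KX$ equals $(1-f)(K-K_0)X^\circ$. By (\ref{f}), Young's inequality and $\sum_t\|F_0^t\|\le L$,
\[
\sum_t\|V_t\|^2\le C/\ell .
\]
By (\ref{CH}), $fX^*$ is a polynomial of degree less than $n\ell$. Its coefficients involve only $F^t$ with $t<n\ell$. Hence, for every vector $a$,
\[
\|a^\top X\|_2\le2^n\sqrt{\Sigma_{n\ell}[a]}+2^nL|a| .
\]
Part a) and $\Sigma_\ell\ge I$ give $\sum_tX_tX_t^\top\le C\Sigma_\ell$. It follows that
\[
\sum_t\begin{bmatrix}X_t\\U_t\end{bmatrix}\begin{bmatrix}X_t\\U_t\end{bmatrix}^\top
\le2\,\mathcal T\diag\Big(\sum_tX_tX_t^\top,\sum_tV_tV_t^\top\Big)\mathcal T^\top\le C\Omega_\ell .
\]
The columns of $(X_t,U_t)$ are trajectories from the standard basis vectors. Using them in (\ref{Y}) and summing proves b).

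c) We have $\tr\Omega_\ell\le C\ell^{2p-1}$. Take $\ell=\lceil\delta^{-1/(2p)}\rceil$ in b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rob}]
Let $L_1=4L^2(1+L^2)(L+2)$ and $C_0=(2L+1)L_1$. Condition (\ref{dom}) implies $\|\hat\theta-\theta\|\le1/C_0$. The closed loops of $K_0$ under $\theta$ and $\hat\theta$ therefore differ in norm by at most $1/(2L)$. By the identity used in Lemma~\ref{lem:res}a), the norms of the powers of the second loop sum to at most $2L$. In particular, $K_0$ stabilizes $\hat\theta$, and its cost for the weight $W+E$ is at most $L_1|x_0|^2$.

For symmetric $X$ with $\|X\|\le L_1$, condition (\ref{dom}) gives
\begin{equation}\label{pert}
\big|\cH_{\hat\theta}(X)[z]-\cH_\theta(X)[z]\big|\le L_1(2L+1)|z|\,|(\hat\theta-\theta)z|\le\nu E[z].
\end{equation}
With $X=P$, we get $\cH_{\hat\theta}(P)+E\ge(1-\nu)E>0$. By Lemma~\ref{lem:are}, $\hat P$ exists and $P<\hat P\le L_1I$. Hence $Z>0$, $\|Z\|\le C$, and (\ref{pert}) applies to $X=\hat P$.

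The form $\cH_{\hat\theta}(\hat P)+E$ is nonnegative and vanishes on $u=-\hat Kx$. Also,
\[
\cH_\theta(\hat P)[z]=\Upsilon[v]+Z[\theta z]-Z[x].
\]
Together with (\ref{pert}), these facts give a), and they give
\[
Z[x]\le\Upsilon[v]+(1+\nu)E[z]+Z[\theta z]\quad\text{for all }z .
\]
Summing the last inequality along an arbitrary trajectory proves the upper bound in b).

Summing a) along the closed loop of $\hat K$ shows that this loop is square summable, hence stable. The same sum proves the lower bound in b) and $e(\hat K)\le\tr Z$. Finally, a) implies $\|K-\hat K\|^2\le L\|Z\|$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:off} and~\ref{thm:on}}\label{app:B}
We use two statistical tools. The first is the self-normalized inequality \cite[Theorem 1]{abbasi2011b}, applied to each coordinate of the noise, with the transitions ordered by time and then by copy. For fixed $\lambda>0$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$, simultaneously for all sample sizes,
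\[
\Big\|\Big(\sum w_{jt}z_{jt}^\top\Big)(\lambda I+\cV)^{-1/2}\Big\|_{\rm F}^2\le n\log\det(I+\cV/\lambda)+2n\log(n/\alpha).
\]
On this event, whenever $\cV\ge\lambda I$,
\begin{equation}\label{sn}
\|(\hat\theta-\theta)\cV^{1/2}\|^2\le2n\log\det(I+\cV/\lambda)+4n\log(n/\alpha).
\end{equation}
The second tool is a version of the block small-ball method of \cite{simchowitz2018}.

\begin{lemma}\label{lem:sb}
Let $(\mathcal G_i)$ be a filtration. For $1\le i\le b$ and $1\le t\le\ell$, suppose that $y_{it}\in\mathbb R^d$ is $\mathcal G_i$-measurable and, given $\mathcal G_{i-1}$, is Gaussian with covariance at least a fixed matrix $\Omega>0$. Put $\mathcal Y=\sum_{i,t}y_{it}y_{it}^\top$.
\begin{enumerate}
\item[a)] For each fixed $a$, $\Prob(\mathcal Y[a]<b\ell\,\Omega[a]/1600)\le e^{-b/2}$.
\item[b)] For $H\ge1$, the probability that $\mathcal Y\le Hb\ell\,\Omega$ holds and $\mathcal Y\ge b\ell\,\Omega/6400$ fails is at most $(161\sqrt H)^de^{-b/2}$.
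\end{enumerate}
\end{lemma}
\begin{proof}
We may take $\Omega=I$ and $|a|=1$. The conditional probability of $|a^\top y_{it}|\le1/20$ is at most $0.04$. Call block $i$ bad if this happens for at least half of its indices $t$. By Markov's inequality, a block is bad with conditional probability at most $0.08$. So at least half of the blocks are bad with probability at most $2^b(0.08)^{b/2}\le e^{-b/2}$. Otherwise $\mathcal Y[a]\ge b\ell/1600$, which proves a).

For b), apply a) on a net of the unit sphere with mesh $1/(80\sqrt H)$ and at most $(161\sqrt H)^d$ points. On the event $\mathcal Y\le Hb\ell I$, the map $a\mapsto\sqrt{\mathcal Y[a]}$ has Lipschitz constant at most $\sqrt{Hb\ell}$. If it is at least $\sqrt{b\ell}/40$ on the net, it is at least $\sqrt{b\ell}/80$ on the sphere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:off}]
Consider either subsystem. Given the preceding regressors, each $z_{jt}$ is Gaussian with covariance at least $cI$. Assumption~\ref{A1}a) gives $\E\tr\cV\le CS$. Use Markov's inequality and Lemma~\ref{lem:sb}b) with $\ell=1$ and $b=S$. For $S\ge C\log(2/\alpha)$, they yield
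\[
cSI\le\cV\le(CS/\alpha)I
\]
with probability at least $1-\alpha/4$. By (\ref{sn}) with $\lambda=cS$, with probability at least $1-\alpha/2$,
\[
\|\hat\theta-\theta\|\le C\sqrt{\log(2/\alpha)/S}.
\]

Choose $\kappa_0$ so that (\ref{dom}) then holds with $E=\delta I$ and $\nu=1/2$. The condition on $T$ ensures $\delta\le1$. By Theorem~\ref{thm:rob} and Lemma~\ref{lem:cut}c), the excess cost of the subsystem is at most $C\delta^{1/(2p)}$. Insert the two bounds in (\ref{loss}), and use $r-1\ge r/2$ and $N^{-1}\le r^{-1/(4p)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:on}]
For Algorithm~\ref{alg}, put $\mathcal R=\sum_{j\le M}\sum_{t<T}\Upsilon[v_{jt}]$. We prove
\begin{equation}\label{goal}
\E\mathcal R\le C\Lambda(\mu+M).
\end{equation}
This suffices, because $\mu=\kappa_1\Lambda^{3/(2p+1)}S^{2p/(2p+1)}$ and $3/(2p+1)\le1$. One adds the bounds for $M=N-1$ and $M=1$ and divides by $N$.

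If $S$ is bounded by a constant, then so are the horizon and the gains, and (\ref{goal}) is immediate. We therefore assume that $S$ is large. In particular, $1/S\le\delta\le1$. There are at most $\Lambda$ stages.

\emph{Step 1: Sound stages.} Set $\nu=1/\Lambda$ and $\varrho=(1+\nu)/(1-\nu)$, so that $\varrho^\Lambda\le9$. Call stage $k\ge1$ \emph{sound} if the estimate used for $K_k$ and the matrix $E_k$ satisfy the hypotheses of Theorem~\ref{thm:rob}, and if the resulting matrix $Z_k$ has $\tr Z_k\le1/\ell_k$. Stage $0$ is sound by convention. For that stage, let $Z_0[x]$ be the sum of $\Upsilon[v_t]+3|z_t|^2$ along the trajectory generated by $K_0$ from $x$.

If all stages up to $k$ are sound, then
\begin{gather}
\tfrac\delta2I\le Z_k\le CI,\qquad \tr Z_k\le C/\ell_k,\qquad\|K_k\|\le C,\label{s1}\\
\Upsilon[(K-K_k)x]+Z_k[(A-BK_k)x]\le Z_k[x],\label{s2}\\
Z_k\le\varrho Z_{k-1}\quad(k\ge1).\label{s3}
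\end{gather}
The first two lines follow from Theorem~\ref{thm:rob} and the definition of $Z_0$. For $k=1$, the third follows from $Z_1\le Y(3I)\le Z_0$. For $k\ge2$, the matrix $\cV$ has increased, so $E_k\le E_{k-1}$ and
\[
Z_k\le Y((1+\nu)E_{k-1})\le\varrho Y((1-\nu)E_{k-1})\le\varrho Z_{k-1}.
\]

Let $\tau$ be the first time at which the fallback or an unsound stage begins, with $\tau=T$ if this does not happen before $T$. This is a stopping time. Let $\E_t$ denote conditional expectation given the history before $\xi_{jt}$ is drawn. For $t<\tau$ in stage $k$, (\ref{s1}) and (\ref{s2}) give
\[
\E_t\big(\Upsilon[v_{jt}]+Z_k[x_{j,t+1}]\big)\le Z_k[x_{jt}]+C/\ell_k .
\]
Multiply by $\varrho^{-k}$ and sum over $j$ and $t<\tau$. By (\ref{s3}), the matrices $\varrho^{-k}Z_k$ are nonincreasing, so the quadratic terms telescope. Stage $k$ has at most $2JM\ell_k$ transitions. Hence
\begin{equation}\label{before}
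\E\sum_j\sum_{t<\tau}\Upsilon[v_{jt}]\le C(M+\Lambda JM)\le C\Lambda(\mu+M).
\end{equation}

\emph{Step 2: Size of the state.} Let $\zeta$ be the largest norm among the vectors $x_{j0},w_{jt},\xi_{jt}$. Gaussian tails give $\Prob(\zeta>S)\le CS^{-22}$. Before $\tau$, inequality (\ref{s2}) implies
\[
\sqrt{Z_k[x_{j,t+1}]}\le\sqrt{Z_k[x_{jt}]}+C\zeta .
\]
With (\ref{s1}) and (\ref{s3}), this gives $|x_{jt}|\le C\delta^{-1/2}(T+1)\zeta$ for $t\le\tau$. On $\{\zeta\le S\}$, the test on the state therefore does not trigger the fallback up to time $\tau$, and $|z_{jt}|\le CS^3$ for $t<\tau$.

\emph{Step 3: Excitation.} Condition on the history at the start of a stage $k$ that begins before $\tau$ and is scheduled to end by $T$. Write $\ell=\ell_k$ and $\hat F=A-BK_k$. We analyze the stage with the test on the state disabled. By Step 2, this changes nothing on $\{\zeta\le S\}$.

Divide the stage into $b=JM$ blocks, each consisting of $2\ell$ consecutive steps of one copy. Order the blocks by time and then by copy, and let $\mathcal G_i$ be generated by the noises and probing signals of the first $i$ blocks. At a time in the second half of block $i$, the pair $(x,v)$ is Gaussian given $\mathcal G_{i-1}$. For vectors $a_1,a_2$, the conditional variance of $a_1^\top x+a_2^\top v$ is at least
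\[
\omega=\sum_{s<\ell}\big|\big(a_1^\top+a_2^\top(K-K_k)\big)\hat F^s\big|^2+|a_2|^2/\ell .
\]
Since $\sum_s\|(K-K_k)\hat F^s\|^2\le C/\ell$, the triangle inequality gives $\Sigma_\ell(\hat F)[a_1]\le C\omega$. We also have $\Sigma_\ell(\hat F)\ge c\Sigma_\ell$, by Lemma~\ref{lem:res}b) for $k\ge1$ and trivially for $k=0$. Thus $\omega\ge c(\Sigma_\ell[a_1]+|a_2|^2/\ell)$. In other words, the conditional covariance of $z$ is at least $c\Omega_\ell$.

Note that $\ell\,\Omega_\ell\ge cI$ and $b\ge\kappa_2\mu\ge S^{2/3}$. Apply Lemma~\ref{lem:sb}b) with $H=CS^7$, and take a union bound over the stages. Outside an event of probability $CS^{-22}$, we have $\zeta\le S$ and, at the end of every such stage,
\begin{equation}\label{cover}
\cV\ge c\kappa_2\mu\,\ell_k\Omega_{\ell_k}.
\end{equation}
The constant $c$ here does not depend on $\kappa_1$ or $\kappa_2$.

\emph{Step 4: The next stage is sound.} Exclude also the event of probability $S^{-22}$ on which (\ref{sn}) fails for $\lambda=1$. Suppose that stages $0,\dots,k$ are sound and that stage $k$ ends before $T$. For large $\kappa_2$, (\ref{cover}) gives $\cV\ge\mu I\ge I$, and so $E_{k+1}\le2I$. Since $\cV\le CS^7I$, inequality (\ref{sn}) gives $|(\hat\theta-\theta)z|^2\le C\Lambda\,\cV^{-1}[z]$. Therefore
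\[
E_{k+1}[z]\ge2\sqrt{\delta\mu}\,|z|\sqrt{\cV^{-1}[z]}\ge c\sqrt{\kappa_1}\,\Lambda\,|z|\,|(\hat\theta-\theta)z| .
\]
This is (\ref{dom}) once $\kappa_1$ is large enough.

Apply Theorem~\ref{thm:rob}b) and Lemma~\ref{lem:cut}b) at length $q\ell_{k+1}$, where $q$ is a positive integer. Lemma~\ref{lem:cut}a) gives $\Omega_{q\ell_{k+1}}\le C_q\Omega_{\ell_k}$, with $C_q$ depending also on $q$. Using (\ref{cover}) and Assumption~\ref{A1}c), we obtain
\[
\ell_{k+1}\tr Z_{k+1}\le C/q+C_q\,\delta\ell_{k+1}^{2p}+C_q/\kappa_2 .
\]
Stage $k$ was completed, so $\ell_{k+1}\le S/(\kappa_2\mu)$. By the definitions of $\delta$ and $\mu$, this gives $\delta\ell_{k+1}^{2p}\le(\kappa_1\kappa_2)^{-2p}$. Choosing first $q$ and then $\kappa_2$ large makes the right side at most $1$.

Thus stage $k+1$ is sound, and its gain has norm at most $C\le S$. By induction, $\Prob(\tau<T)\le CS^{-22}$.

\emph{Step 5: The exceptional event.} The fallback rule and Assumption~\ref{A1}a) imply $|z_{jt}|\le C(S^5+\zeta)$ at all times, on every sample path. Hence $(\E\mathcal R^2)^{1/2}\le CS^{11}$. The Cauchy--Schwarz inequality gives $\E(\mathcal R\mathbf 1_{\{\tau<T\}})\le C$. Adding (\ref{before}) proves (\ref{goal}).
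\end{proof}

\section{Proof of Theorem~\ref{thm:low}}\label{app:C}
In this appendix, $\theta,P,K,\Upsilon,F$ and $v=u+Kx$ refer to the critical difference subsystem. Its Jordan form shows that $\|F^t\|$ lies between two positive multiples of $(1+t)^{p-1}$. Therefore
\begin{equation}\label{growth}
c\ell^{2p-1}\le\tr\Sigma_\ell(F)\le C\ell^{2p-1}.
\end{equation}

We use Finsler's lemma: if a quadratic form is positive on the nonzero vectors in the kernel of a positive semidefinite form, then adding a large multiple of the latter makes it positive definite. We also use the two-point method with Pinsker's inequality \cite{tsybakov2009}: two laws with relative entropy at most $1/50$ differ by at most $1/10$ on every event.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{Step 1: The family.} By Definition~\ref{D1}, the pair $(F,PF)$ is detectable. Choose $H$ such that $F'=F-HPF$ is stable, and solve $X-F'^\top XF'=I$. The form $X-F^\top XF$ is positive definite on $\ker PF$. By Finsler's lemma, there is $s>0$ such that
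\[
X-F^\top XF+2sF^\top P^2F>0 .
\]
Put $D=s\gamma^{-1/2}PF$. The mean subsystem in (\ref{family}) does not depend on $\eta$, and the difference subsystem is $\theta_\eta=\theta+\eta[sPF\ \ 0]$. Expanding in $\eta$ gives
\begin{gather*}
\cH_{\theta_\eta}(P-\eta X)[z]=\Upsilon[v]+\eta\,g(z)+O(\eta^2|z|^2),\\
g(z)=X[x]-X[\theta z]+2s(\theta z)^\top P^2Fx .
\end{gather*}
On $v=0$ we have $\theta z=Fx$, so $g$ is positive definite on that subspace. Finsler's lemma now shows that, for all small $\eta>0$,
\begin{equation}\label{margin}
\cH_{\theta_\eta}(P-\eta X)[z]\ge\tfrac12\Upsilon[v]+c\eta|z|^2 .
\end{equation}
So $\theta_\eta$ is strictly feasible. For small $\eta$, it also satisfies Assumption~\ref{A1}a) with $2L$ in place of $L$.

Let $P_\eta,K_\eta,\Upsilon_\eta,F_\eta$ belong to its stabilizing solution, and set $\Delta_\eta=P_\eta-P+\eta X$. Lemma~\ref{lem:are} gives $\Delta_\eta>0$. For an upper bound, apply Theorem~\ref{thm:rob} with $\hat\theta=\theta_\eta$, $\nu=1/2$ and $E=C\eta I$. Adding $E$ increases the cost, so $P_\eta\le\hat P\le P+Y(3E/2)$. With $h=\eta^{-1/(2p)}$, Lemma~\ref{lem:cut}c) yields
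\begin{equation}\label{Delta}
0<\Delta_\eta\le(C/h)I .
\end{equation}
In particular, $P_\eta\to P$, $\Upsilon_\eta\to\Upsilon$ and $F_\eta\to F$ as $\eta\to0$, so Assumption~\ref{A1}b) holds uniformly. From (\ref{margin}) and (\ref{square}) for $\theta_\eta$,
\begin{equation}\label{energy}
\Upsilon_\eta[u+K_\eta x]\ge\tfrac12\Upsilon[v]+c\eta|z|^2+\Delta_\eta[\theta_\eta z]-\Delta_\eta[x].
\end{equation}

It remains to check Assumption~\ref{A1}c). Summing (\ref{energy}) along the closed loop of $K_\eta$ gives
\[
\sum_t\|(K-K_\eta)F_\eta^t\|_{\rm F}^2+\eta\sum_t\|F_\eta^t\|_{\rm F}^2\le C/h .
\]
For $\ell\ge h$, it follows that $\tr\Sigma_\ell(F_\eta)\le Ch^{2p-1}\le C\ell^{2p-1}$. For $\ell<h$, use $F_\eta-F=\sqrt\gamma B(K-K_\eta)+\eta sPF$ and the Cauchy--Schwarz inequality to get $\sum_{t<\ell}\|(F_\eta-F)F_\eta^t\|\le C$. Then Lemma~\ref{lem:res}a) and (\ref{growth}) give the same bound. The family thus lies in a single class $\mathcal M_p(L')$.

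\emph{Step 2: Two models with no common good gain.} Given a small $\eta$ and a constant $q\ge1$, put $\ell=\lceil qh\rceil$. By continuity and (\ref{growth}), we can choose $\eta'\in(0,\eta)$ so small that
\begin{equation}\label{second}
\tr\Sigma_\ell(F_{\eta'})\ge\tfrac12\tr\Sigma_\ell(F)\ge c\ell^{2p-1}.
\end{equation}
We claim that, for a large fixed $q$ and all small $\eta$, no gain has $e(\hat K)\le1/\ell$ in both models.

Suppose that $\hat K$ does, and let $\hat F_\eta,\hat F_{\eta'}$ be its two closed loops. Summing (\ref{energy}) along the first and using (\ref{Delta}) gives $\tr\Sigma_\ell(\hat F_\eta)\le Ch^{2p-1}$, with $C$ independent of $q$. Consequently, for small $\eta$,
\[
\sum_{t<\ell}\|(\hat F_\eta-\hat F_{\eta'})\hat F_\eta^t\|\le C\eta\sqrt{\ell h^{2p-1}}\le C\sqrt{q\eta}\le1/2 .
\]
Both parts of Lemma~\ref{lem:res}, together with (\ref{second}), now give
\[
c(qh)^{2p-1}\le\tr\Sigma_\ell(\hat F_{\eta'})\le4\tr\Sigma_\ell(\hat F_\eta)\le Ch^{2p-1}.
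\]
This is false for large $q$, which proves the claim.

\emph{Step 3: Proof of a).} The record is equivalent to the states of the mean subsystem and of at most $r$ copies of the difference subsystem. These copies are $r-1$ orthonormal differences among the recorded agents and, if $r<N$,
\[
\sqrt{\frac{r(N-r)}N}\Big(\frac1r\sum_{i\le r}x_{it}-\frac1{N-r}\sum_{i>r}x_{it}\Big).
\]
Their expected total probing energy is at most $rmT+4rmT$. By Assumption~\ref{A1}a) and Young's inequality, their expected total state energy is at most $CrT$.

The mean subsystem is the same in both models, and so is the rule that chooses the probing signals. By the chain rule for Gaussian transitions, the relative entropy between the two laws of the record and the private randomness is
\[
\tfrac12(\eta-\eta')^2\,\E_\eta\sum_{j,t}|Dx_{jt}|^2\le C\eta^2rT ,
\]
where $j$ runs over the recorded copies of the difference subsystem. Take $\eta=c(rT)^{-1/2}$, with $c$ so small that $\eta\le\eta_0$, Step 2 applies, and the entropy is at most $1/50$.

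The two sets of gains with $e(\hat K)\le1/\ell$ are disjoint. In one of the two models, the method therefore has $e(\hat K)>1/\ell$ with probability at least $0.45$. Since $\cL\ge e(\hat K)/2$ and $\ell\le C(rT)^{1/(4p)}$, part a) follows.

\emph{Step 4: Proof of b).} Let $\gamma=1$, $M=N-1$ and $S=MT$. For a given method, let $\mathcal R_\eta$ be the expected total regret of the $M$ difference copies in model $\eta$. We must show that
\begin{equation}\label{lowgoal}
\sup_{0<\eta\le\eta_0}\mathcal R_\eta\ge c\max\{M,\ S^{2p/(2p+1)}\}.
\end{equation}

By Step 2, the family contains two fixed models with different optimal gains $K_\eta$ and $K_{\eta'}$. The states and inputs at time $0$ have the same law in both. The regret of that step alone gives $\mathcal R_\eta+\mathcal R_{\eta'}\ge cM\|K_\eta-K_{\eta'}\|_{\rm F}^2$. This proves the first bound in (\ref{lowgoal}).

For the second, choose $\eta$ so that $h=q_1S^{1/(2p+1)}$. Choose $\ell=\lceil qh\rceil$ and $\eta'$ as in (\ref{second}). The large constants $q_1$ and $q$ will be fixed below. If $T<2\ell$, then $S^{2p/(2p+1)}\le CM$, and the first bound suffices. If $\mathcal R_\eta\ge S/h$, there is also nothing to prove. Assume that neither holds.

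Let $\mathcal E=\sum_{j\le M}\sum_{t<T}|x_{jt}|^2$. In model $\eta$ the states have finite second moments, because $\mathcal R_\eta<\infty$. Take expectations in (\ref{energy}), sum over $j$ and $t$, and use (\ref{Delta}). This gives
\[
c\eta\,\E_\eta\mathcal E\le\mathcal R_\eta+M(T+1)\tr\Delta_\eta\le CS/h .
\]
Hence $\E_\eta\mathcal E\le C_1Sh^{2p-1}$, with $C_1$ independent of $q_1$ and $q$. The relative entropy of the whole history in model $\eta$ with respect to model $\eta'$ is at most
\[
C\eta^2\E_\eta\mathcal E\le CSh^{-2p-1}=Cq_1^{-2p-1}.
\]
Fix $q_1$ so that this is at most $1/50$ and $\eta\le\eta_0$. By the inequalities of Markov and Pinsker,
\begin{equation}\label{small}
\Prob_{\eta'}\big(\mathcal E\le10C_1Sh^{2p-1}\big)\ge0.8 .
\end{equation}

We show that so little state energy is expensive in model $\eta'$. With $v'=u+K_{\eta'}x$, that model has dynamics $x_{t+1}=F_{\eta'}x_t+Bv'_t+w_t$. Form $b=M\lfloor T/(2\ell)\rfloor\ge S/(4\ell)$ blocks of length $2\ell$, ordered by time and then by copy. In each block, counting time from its start, define
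\[
y_t=F_{\eta'}^tx_0+\sum_{i<t}F_{\eta'}^{t-1-i}w_i,\qquad\ell\le t<2\ell .
\]
Given the initial states, the private randomness and the noises of the preceding blocks, $y_t$ is Gaussian with covariance at least $\Sigma_\ell(F_{\eta'})$.

By (\ref{second}), there is a unit vector $a$ with $\sigma^2:=\Sigma_\ell(F_{\eta'})[a]\ge c\ell^{2p-1}$. By Lemma~\ref{lem:sb}a), with probability at least $1-e^{-1/2}>0.39$,
\begin{equation}\label{large}
\sum(a^\top y_t)^2\ge S\sigma^2/6400,
\end{equation}
where the sum runs over all blocks.

Within a block, $x_t-y_t=\sum_{i<t}F_{\eta'}^{t-1-i}Bv'_i$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:cut}a),
\[
\big(a^\top(x_t-y_t)\big)^2\le C\sigma^2\sum_{i<2\ell}|v'_i|^2 .
\]
Therefore, on every sample path,
\[
\sum(a^\top y_t)^2\le2\mathcal E+C\ell\sigma^2\sum_{j,t}|v'_{jt}|^2 .
\]

Fix $q$ so large that $20C_1h^{2p-1}\le\sigma^2/12800$. The events in (\ref{small}) and (\ref{large}) occur together with probability at least $0.19$, and then $\sum_{j,t}|v'_{jt}|^2\ge cS/\ell$. It follows that
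\[
\mathcal R_{\eta'}\ge cS/\ell\ge cS^{2p/(2p+1)} .
\]
This proves (\ref{lowgoal}). Dividing by $N\le2M$ gives b).
\end{proof}

\begin{thebibliography}{99}
\bibitem{huang2006} M. Huang, R. P. Malham\'e, and P. E. Caines, ``Large population stochastic dynamic games: Closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle,'' \emph{Commun. Inf. Syst.}, vol. 6, no. 3, 2006.
\bibitem{lasry2007} J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Jpn. J. Math.}, vol. 2, no. 1, 2007.
\bibitem{huang2012} M. Huang, P. E. Caines, and R. P. Malham\'e, ``Social optima in mean field LQG control: Centralized and decentralized strategies,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 7, 2012.
\bibitem{willems1971} J. C. Willems, ``Least squares stationary optimal control and the algebraic Riccati equation,'' \emph{IEEE Trans. Autom. Control}, vol. 16, no. 6, 1971.
\bibitem{lancaster1995} P. Lancaster and L. Rodman, \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.
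\bibitem{xu2024} Z. Xu, B.-C. Wang, and T. Shen, ``Mean field LQG social optimization: A reinforcement learning approach,'' arXiv:2410.15119, 2024.
\bibitem{zhang2025} H. Zhang, B.-C. Wang, and S. Chen, ``Reinforcement learning for discrete-time LQG mean field social control problems with unknown dynamics,'' arXiv:2507.01420, 2025.
\bibitem{guo2026} L. Guo, B.-C. Wang, and G. Wang, ``Decentralized strategies for finite population LQG social control: A reinforcement learning approach,'' arXiv:2608.30244, 2026.
\bibitem{mania2019} H. Mania, S. Tu, and B. Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{abbasi2011} Y. Abbasi-Yadkori and C. Szepesv\'ari, ``Regret bounds for the adaptive control of linear quadratic systems,'' in \emph{Proc. COLT}, 2011.
\bibitem{cohen2019} A. Cohen, T. Koren, and Y. Mansour, ``Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret,'' in \emph{Proc. ICML}, 2019.
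\bibitem{simchowitz2020} M. Simchowitz and D. J. Foster, ``Naive exploration is optimal for online LQR,'' in \emph{Proc. ICML}, 2020.
\bibitem{gagrani2020} M. Gagrani, S. Sudhakara, A. Mahajan, A. Nayyar, and Y. Ouyang, ``Thompson sampling for linear quadratic mean-field teams,'' arXiv:2011.04686, 2020.
\bibitem{tsiamis2022} A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, ``Learning to control linear systems can be hard,'' in \emph{Proc. COLT}, 2022.
\bibitem{lee2026} B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros, ``The fragility of learning LQG controllers,'' arXiv:2604.24442, 2026.
\bibitem{liu2026} Z. Liu, ``Minimax regret rates for adaptive LQG control on fixed parameter sets,'' arXiv:2611.01739, 2026.
\bibitem{huang2024} Y. Huang, Y. Jia, and X. Y. Zhou, ``Sublinear regret for a class of continuous-time linear-quadratic reinforcement learning problems,'' arXiv:2407.17226, 2024.
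\bibitem{turan1984} P. Tur\'an, \emph{On a New Method of Analysis and Its Applications}. Wiley, 1984.
\bibitem{hewer1971} G. Hewer, ``An iterative technique for the computation of the steady state gains for the discrete optimal regulator,'' \emph{IEEE Trans. Autom. Control}, vol. 16, no. 4, 1971.
\bibitem{dean2020} S. Dean, H. Mania, N. Matni, B. Recht, and S. Tu, ``On the sample complexity of the linear quadratic regulator,'' \emph{Found. Comput. Math.}, vol. 20, 2020.
\bibitem{abbasi2011b} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Proc. NeurIPS}, 2011.
\bibitem{simchowitz2018} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{Proc. COLT}, 2018.
\bibitem{tsybakov2009} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
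\end{thebibliography}
\end{document}
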